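\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Dd}{\mathbb D}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Rea}{Re}
\title{How many nodes rewired? Node turnover in estimated networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The number of links that change between two periods does not show how widely the change is spread. We ask how accurately one can estimate node turnover, the number of nodes that gain or lose a link, from two misclassified snapshots of a network with \(p\) nodes and \(O(p)\) links. For independent errors with known sensitivity \(s<1\), we determine the minimax error up to constant factors at every false-positive probability \(q<s\). Consistency relative to network size is possible if and only if \(q=o(\log^3p/p)\), although edge turnover requires only \(q\to0\). Even without false positives, the best attainable error is of order \(p/\log^3p\), whereas edge turnover can be estimated to within \(O(\sqrt p)\). This floor is produced by the persistent links of moderately large hubs. We also find the exact order of the loss from miscalibrating \(q\). Exact calculations show how the raw and unbiased counts fail in small networks.
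\end{abstract}

\section{Introduction}

A hundred changed links in an interbank network may involve fifteen banks or two hundred. The first case is a local reorganization and the second is a broad shift in exposures, yet the two have the same edge turnover. They are separated by \emph{node turnover}, the number of nodes whose set of partners differs between the two periods.

When the networks are estimated, this count is very exposed to selection error. A node appears to have rewired as soon as one of its \(p-1\) potential links is classified differently in the two periods. False positives put every node at risk, and missed links put well-connected nodes at further risk.

\citet{amed2026} show that edge turnover has a simple unbiased adjustment under homogeneous misclassification. In a sparse network with false-positive probability \(q\), its error is \(O(\sqrt{p+p^2q})\). \citet{chang2022} and \citet{macdonald2026} correct subgraph densities in static and evolving noisy networks. These targets are polynomials of fixed degree in the edge indicators, and node turnover is not. At node level, \citet{shen2026} study identification of the top-ranked nodes of a noisy network, and \citet{simsek2026} uses neighborhood turnover as an empirical outcome. The closest mathematical work concerns population recovery, where the frequency of a binary string is estimated from independent corrupted samples. For strings of length \(n\) under symmetric bit flips, \citet{polyanskiy2017} and \citet{de2017} show that accuracy \(\varepsilon\) requires \(\exp\{\Theta(n^{1/3}\log^{2/3}(1/\varepsilon))\}\) samples. From these papers and \citet{moitra2013} we take the duality between estimators and an extremal problem for polynomials. The cube of the logarithm below has the same origin as their exponent \(1/3\).

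We study node turnover in the model of \citet{amed2026}, with independent errors and fixed sensitivity \(s\in(0,1)\). Our main result, Corollary~\ref{cor:main}, is that the minimax mean absolute error over networks with \(O(p)\) links satisfies
\begin{equation}\label{eq:main}
R_p(q)\asymp p\left\{\frac1{\log^3p}+\frac{e^{-a}}{(1+a)^{3/2}}\right\},
\qquad
a=\kappa s\left(\frac{\log^3p}{2pq}\right)^{1/2},
\end{equation}
uniformly in \(0\le q<s\). Here \(\kappa\in[1/(3\pi),1/\pi]\) is a universal constant defined in Section~3.

The second term in \eqref{eq:main} is the cost of false positives. Consistency is possible when each node has \(o(\log^3p)\) false links on average, even if nearly every node then appears to have rewired, and it is impossible beyond that scale. The first term is the cost of missed links. It remains when \(q=0\), when sensitivity is any constant below one, and even when the first network is known exactly. Uncertainty of size \(\delta\) about \(q\) adds a term of exact order \(\min(p,p^2\delta)\).

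The population-recovery bounds cited above fix the logarithm of the error up to a constant factor, at a common known noise level. Formula \eqref{eq:main} fixes the error itself. In a network, moreover, each node's noise level depends on its unknown degree, and sparsity limits how many nodes can be noisy or heavily rewired. These features produce the first term of \eqref{eq:main} and the power \(3/2\) in the second.

\section{Observed and latent node turnover}

Let \(G_1,G_2\) be undirected graphs on \(\{1,\dots,p\}\), with edge sets \(E_k\) and edge indicators \(A_{ke}\). We observe indicators \(\widehat A_{ke}\) that are independent across pairs and periods, with
\[
\Pp(\widehat A_{ke}=1)=q+dA_{ke},\qquad d=s-q>0.
\]
Put \(\Delta_e=|A_{1e}-A_{2e}|\) and \(D_i=\sum_{e\ni i}\Delta_e\). Edge turnover is \(T=\sum_e\Delta_e\), and node turnover is
\[
N=\sum_i\one\{D_i>0\}.
\]
The raw count \(\widehat N\) is the same functional of the estimated graphs. Let \(L_i\) be the sum of the two latent degrees of node \(i\), so that \(D_i\le L_i\).

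Fix \(s\in(0,1)\) and \(B\ge2\). Let \(\mathcal G_p\) be the set of graph pairs with \(|E_1|+|E_2|\le Bp\), and define
\[
R_p(q)=\inf_{\check N}\sup_{\mathcal G_p}\Ee|\check N-N|,
\]
where estimators may use \(s\) and \(q\). Randomized estimators are allowed, but by Jensen's inequality they do not lower the risk. Throughout, \(\ell=\log p\), \(\Psi(x)=(1+x)^{-3/2}e^{-x}\), and \(\Psi(\infty)=0\). Positive constants \(c,C\) depend only on \(s\) and \(B\). In Sections~3 and~4, \(p\) and the auxiliary parameter \(\lambda\) exceed thresholds that also depend only on \(s\) and \(B\).

Following \citet{amed2026}, set \(Z_{ke}=(\widehat A_{ke}-q)/d\) and \(W_e=Z_{1e}+Z_{2e}-2Z_{1e}Z_{2e}\). Then \(\Ee W_e=\Delta_e\), and their adjusted turnover is \(\widetilde T=\sum_eW_e\). On a persistent nonedge and a persistent edge, \(W_e\) has variance \(v_0\) and \(v_1\) respectively, where
\[
v_j=2w_j+4w_j^2,\qquad w_0=q(1-q)/d^2,\qquad w_1=s(1-s)/d^2.
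\]

\begin{proposition}\label{prop:unbiased}
The only function of the data that is unbiased for \(N\) at every pair of graphs is
\[
\widetilde N=\sum_i\Big\{1-\prod_{e\ni i}(1-W_e)\Big\}.
\]
If \(G_1=G_2\), then
\[
\Var\widetilde N=\sum_i\big\{(1+v_1)^{L_i/2}(1+v_0)^{p-1-L_i/2}-1\big\}+2\Var\widetilde T.
\]
\end{proposition}

\begin{proof}
By independence, the product for node \(i\) has mean \(\one\{D_i=0\}\). The map from a statistic to its expectation is a tensor power of a \(2\times2\) matrix with determinant \(d\neq0\), which gives uniqueness. If \(G_1=G_2\), each product has mean one and second moment \(\prod_{e\ni i}(1+\Var W_e)\). The products for nodes \(i\) and \(j\) share one factor and have covariance \(\Var W_{ij}\).
\end{proof}

The variance grows exponentially in \(pq\) and in the largest degree, so we shall accept some bias. Dependence between nodes causes little difficulty. If independent variables are attached to the pairs and \(\phi_i\) depends only on the pairs containing \(i\), then
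\begin{equation}\label{eq:readtwo}
\Var\sum_i\phi_i\le2\sum_i\Var\phi_i .
\end{equation}
Indeed, in the Hoeffding decomposition a nonempty set of pairs contributes to at most two of the \(\phi_i\).

\section{Bias, variance and hubs}

Let \(\Dd\) be the open unit disc, and let \(\Dd(z,\rho)\) be the open disc with center \(z\) and radius \(\rho\). For \(|z|\le1\), the statistic \(\Phi_i(z)=\prod_{e\ni i}\{1+(z-1)W_e\}\) satisfies
\begin{equation}\label{eq:pgf}
\Ee\Phi_i(z)=z^{D_i},\qquad
\Ee|\Phi_i(z)|^2\le e^{V_i|1-z|^2},\qquad
V_i=\sum_{e\ni i}\Var W_e,
\end{equation}
because each factor has second moment \(|z|^{2\Delta_e}+|1-z|^2\Var W_e\). We need the value at \(z=0\), but only values near \(z=1\) are estimated well. The constant \(\kappa\) measures the cost of this extrapolation.

Let \(u\) be the largest subharmonic function on \(\{\Rea y>0\}\) such that
\begin{equation}\label{eq:obstacle}
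u(y)\le\min\{0,(|y|^2-1)/2\}.
\end{equation}
It exists because the right side is continuous and bounded below, so the regularized supremum of all such functions is again one of them. Poisson modification shows that \(u\) is harmonic where \(|y|>1\). Let \(\vartheta(y)\) be the angle subtended at \(y\) by the segment \([-\ii,\ii]\). It is positive, harmonic, and at least \(\pi/2\) for \(|y|\le1\), so \(-\vartheta/\pi\le u\le0\). Hence \(u\) vanishes at infinity and on the imaginary axis outside that segment. By reflection it extends harmonically to \(\{|y|>1\}\cup\{\infty\}\). There \(u=\Rea U\), with \(U\) holomorphic and
\[
U(y)=-2\kappa/y+O(|y|^{-2}).
\]
This defines the real number \(\kappa\). The bound \(u\ge-\vartheta/\pi\) gives \(\kappa\le1/\pi\). Also \(u\) is at most the Poisson integral of \(-(1-t^2)_+/2\), which gives \(\kappa\ge1/(3\pi)\).

For a large number \(\lambda\) and a variance \(V>0\), write
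\begin{equation}\label{eq:scales}
b=\frac{\kappa\lambda^{3/2}}{\sqrt V},\qquad
\tau=\sqrt{\frac\lambda V}=\frac b{\kappa\lambda},\qquad
y(z)=\frac2\tau\,\frac{1-z}{1+z},\qquad
\varphi(z)=\lambda u(y(z)).
\end{equation}
The map \(y\) sends \(\Dd\) onto the right half-plane. If \(1\le b\le\lambda^{1/5}\), then \(\tau\le C\lambda^{-4/5}\) and \(\lambda\tau^2\le Cb^{-3}\), so
\begin{equation}\label{eq:expansion}
\lambda U(y(z))=-b\,\frac{1+z}{1-z}+O\Big(\frac{b^{-3}}{|1-z|^2}\Big)
\qquad(|z|\le1,\ |y(z)|\ge2).
\end{equation}
In particular, \(\varphi(0)=-b+O(1)\).

\begin{lemma}\label{lem:weights}
If \(0<b\le\lambda^{1/5}\), there is a complex measure \(\mu\) on \(\overline\Dd\), equal to zero when \(b<1\), such that for every integer \(j\ge0\),
\[
\int e^{V|1-z|^2/2}\,d|\mu|\le Ce^{\lambda/2},\qquad
\Big|\int z^j\,d\mu-\one\{j=0\}\Big|\le C\Psi(b)\{1+\min(j,b)\}.
\]
\end{lemma}

\begin{proof}
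The case \(b<1\) is immediate, so let \(b\ge1\). On polynomials \(f=\sum_jf_jz^j\) define
\[
\|f\|=\max\Big[\sum_j\{1+\min(j,b)\}|f_j|,\ \sup_{|z|\le1}|f(z)|e^{(\lambda-V|1-z|^2)/2}\Big].
\]
It suffices to prove \(|f(0)|\le C\Psi(b)\|f\|\). The Hahn--Banach and Riesz theorems, applied in \(\ell^1\oplus C(\overline\Dd)\), then give \(f(0)=\sum_jr_jf_j+\int f\,d\mu\), with \(|r_j|\le C\Psi(b)\{1+\min(j,b)\}\) and \(\mu\) satisfying the first bound. Taking \(f=z^j\) gives the second.

Let \(\|f\|\le1\). Since \(V|1-z|^2\le\lambda|y(z)|^2\) on \(\Dd\), the function \(\lambda^{-1}\log|f|\) satisfies \eqref{eq:obstacle} in the variable \(y\). Thus \(|f|\le e^\varphi\). Put \(M=e^{-\lambda U\circ y}\) and \(g(z)=(1-z)^2(1+z)\), and apply Cauchy's formula at \(0\) to \(fMg\) on \(\{z\in\Dd:|y(z)|>2\}\). The inner boundary arc has length \(O(\tau)\), and on it \(|fM|\le1\) and \(g=O(\tau^2)\). On the unit circle, \(\lambda U\circ y\) and the leading term of \eqref{eq:expansion} are purely imaginary. Replacing \(M(e^{\ii t})\) by \(e^{\ii b\cot(t/2)}\) therefore costs \(O(b^{-3})\), and completing the circle costs \(O(\tau^3)\). Hence
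\[
f(0)M(0)=\sum_jf_jI_j+O(b^{-3}),\qquad
I_j=\frac1{2\pi}\int_0^{2\pi}e^{\ii\{jt+b\cot(t/2)\}}g(e^{\ii t})\,dt .
\]

The second derivative of the phase has modulus at least \((b/2)|\cos(t/2)|\). On an interval where this modulus is at least \(\rho\), van der Corput's lemma bounds the integral by \(C\rho^{-1/2}(\sup|g|+\int|g'|)\). The two intervals \(2^{-k-1}\pi\le|t-\pi|<2^{-k}\pi\) thus contribute at most \(C(b2^{-k})^{-1/2}2^{-k}\). Summing over \(k\ge0\) gives \(|I_j|\le Cb^{-1/2}\). A factor vanishing at the degenerate point of the phase is used in a similar way by \citet{szehr2021}.

For small \(j\), note that \(\overline{I_j}=\sum_{k=0}^3g_k\Theta_{j+k}\), where \(\Theta_n\) are the Taylor coefficients of the bounded function \(\exp\{-b(1+z)/(1-z)\}\). Cauchy's estimate on \(|z|=1/2\) gives \(|\Theta_n|\le2^ne^{-b/3}\), so \(|I_j|\le Ce^{-b/7}\) for \(j\le b/4\). Altogether \(|I_j|\le Cb^{-3/2}\{1+\min(j,b)\}\) for every \(j\). Since \(|M(0)|\asymp e^b\), we obtain \(|f(0)|\le Cb^{-3/2}e^{-b}\).
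\end{proof}

The appropriate \(V\) varies between nodes and is unknown. We estimate it from a small random set of held-out pairs. Changes on those pairs are then overlooked, and we remove the resulting bias by Richardson extrapolation.

\begin{proposition}\label{prop:upper}
With \(a\) as in \eqref{eq:main}, \(R_p(q)\le Cp\{\ell^{-3}+\Psi(a)\}\) for all \(0\le q<s\).
\end{proposition}

\begin{proof}
If \(a<1\), the estimator \(0\) suffices. Otherwise \(V_0=2pq/s^2=\kappa^2\ell^3/a^2\) is at most \(\ell^3\). The \(W_e\) are then uniformly bounded and \(v_0=2q/s^2+O(q^2)\), so for a constant \(C_0\) depending only on \(s\),
\begin{equation}\label{eq:Vi}
V_i\le V_0+C_0L_i+C.
\end{equation}

Fix \(\theta\in\{1/\ell,2/\ell,3/\ell\}\). Place each pair in a set \(\mathcal H\) independently with probability \(\theta\), and put
\[
\widehat L_i=\frac1\theta\sum_{e\ni i,\,e\in\mathcal H}(Z_{1e}+Z_{2e}),\qquad
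\widehat V_i=V_0+2C_0(\widehat L_i)_++\ell^{8/3}.
\]
The variable \(\widehat L_i\) has mean \(L_i\), variance at most \(C\ell(L_i+\ell^3)\), and independent summands bounded by \(C\ell\). By Bernstein's inequality, there is an event \(\mathcal E\) of probability at least \(1-1/p\) on which, for every \(i\),
\begin{equation}\label{eq:good}
|\widehat L_i-L_i|\le L_i/2+C\ell^{5/2},\qquad
V_i\le\widehat V_i\le V_0+3C_0L_i+2\ell^{8/3}.
\end{equation}

Take \(\lambda=\ell-6\log\ell\). Let \(b_i\) and \(\mu_i\) be given by \eqref{eq:scales} and Lemma~\ref{lem:weights} with \(V=\widehat V_i\). The lemma applies because \(\widehat V_i\ge\ell^{8/3}\) implies \(b_i\le\lambda^{1/6}\). Define \(\Phi_i'\) and \(D_i'\) like \(\Phi_i\) and \(D_i\), using only pairs outside \(\mathcal H\). Let \(\phi_i=\Rea\int\Phi_i'\,d\mu_i\), and let \(\widehat S_\theta\) be \(\sum_i\phi_i\) truncated to \([0,p]\).

Condition on \(\mathcal H\) and the observations in it. These determine \(\mathcal E\) and all the \(\mu_i\). On \(\mathcal E\), \eqref{eq:pgf} and Minkowski's inequality give \(\Ee\phi_i^2\le Ce^\lambda\). By \eqref{eq:readtwo}, \(\sum_i\phi_i\) has conditional standard deviation at most \(Cp\ell^{-3}\). The conditional bias of \(\phi_i\) for \(\one\{D_i'=0\}\) is at most a constant times
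\[
\beta_i=\Psi(b_i)\{1+\min(L_i,b_i)\}\le e^{-b_i}.
\]
Put \(a_*=\min(a,3\log\ell)\) and \(V_*=\kappa^2\ell^3/a_*^2\), so that \(V_0\le V_*\) and \(\ell^{8/3}\le V_*/a_*\). We use \eqref{eq:good} in three ranges.
\begin{itemize}
\item If \(L_i\le V_*/a_*\), then \(\widehat V_i\le V_*(1+C/a_*)\) and \(b_i\ge a_*-C\). Hence \(\beta_i\le C\Psi(a_*)(1+L_i)\).
\item If \(V_*/a_*<L_i\le V_*\), then \(b_i\ge ca_*\). Hence \(\beta_i\le Ca_*^{-3}\le CL_i\ell^{-3}\).
\item If \(L_i>V_*\), then \(\widehat V_i\le CL_i\). Hence \(\beta_i\le b_i^{-2}\le CL_i\ell^{-3}\).
\end{itemize}
Since \(\sum_iL_i\le2Bp\) and \(\Psi(a_*)\le\Psi(a)+\ell^{-3}\), the total bias is at most \(Cp\{\ell^{-3}+\Psi(a)\}\).

Now remove the conditioning. The complement of \(\mathcal E\) contributes at most one to the expected error. The count \(\sum_i\one\{D_i'=0\}\) has mean \(S_\theta=\sum_i\theta^{D_i}\) and, by \eqref{eq:readtwo}, variance at most \(p/2\). Therefore \(\Ee|\widehat S_\theta-S_\theta|\le Cp\{\ell^{-3}+\Psi(a)\}\). The final estimator is
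\[
\check N=p-3\widehat S_{1/\ell}+3\widehat S_{2/\ell}-\widehat S_{3/\ell}.
\]
The quantity \(\ell^{-j}(3-3\cdot2^j+3^j)\) equals one at \(j=0\), vanishes at \(j=1,2\), and is \(O(\ell^{-3})\) uniformly in \(j\ge3\). Thus \(3S_{1/\ell}-3S_{2/\ell}+S_{3/\ell}=p-N+O(p\ell^{-3})\), which proves the bound.
\end{proof}

The estimator uses neither \(B\) nor any bound on the degrees. It discards nodes whose estimated degree exceeds a constant multiple of \(\ell^3\). The next section shows that a loss of the corresponding order cannot be avoided.

\section{Lower bounds, sparsity and calibration}

To turn \(u\) into a polynomial we use the one-variable case of the extension theorem of \citet{ohsawa1987}, in the manner of \citet{demailly1992}. It states that if \(\varphi\) is subharmonic on a bounded plane domain \(\Omega\ni0\) and \(\varphi(0)>-\infty\), then some holomorphic \(F\) on \(\Omega\) satisfies
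\begin{equation}\label{eq:OT}
F(0)=e^{\varphi(0)},\qquad\int_\Omega|F|^2e^{-2\varphi}\le C,
\end{equation}
where the integral is with respect to area and \(C\) depends only on the diameter of \(\Omega\). In addition to \eqref{eq:scales}, write \(\eta=V^{-1/2}\) and \(J=\lceil4\lambda/\eta\rceil\). For \(1\le b\le\lambda^{1/5}\) we have \(\lambda^{-3/2}\le\eta\le C\lambda^{-13/10}\).

\begin{lemma}\label{lem:poly}
If \(1\le b\le\lambda^{1/5}\), there is a real polynomial \(f\) of degree at most \(J\) such that
\[
f(1)=0,\qquad f(0)\ge cb^{-1/2}e^{-b},\qquad\sum_j(1+j/b)|f_j|\le1,
\]
and \(|f(z)|\le\exp\{(V|1-z|^2-\lambda)/2+C\sqrt\lambda\}\) for \(|z|\le1+\eta\).
\end{lemma}

\begin{proof}
With \(u\) extended by reflection, \(\varphi\) is subharmonic on \(\Omega=\Dd\cup\{|z|<2:|y(z)|>1\}\). Take \(F\) from \eqref{eq:OT} and set \(h(z)=(1-z)^9F((1-4\eta)z)\). Then \(h(1)=0\) and \(h(0)\asymp e^{-b}\).

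For \(|z|\le1+2\eta\), the disc \(\Dd((1-4\eta)z,\eta)\) lies in \(\Dd\), where \(\varphi\le0\). If also \(|1-z|<\tau\), its points \(\zeta\) satisfy
\[
\lambda|y(\zeta)|^2\le(1+C\tau)V(|1-z|+6\eta)^2\le V|1-z|^2+C\sqrt\lambda .
\]
The mean-value inequality for \(|F|^2\) on this disc, with \eqref{eq:obstacle} and \eqref{eq:OT}, therefore gives
\begin{equation}\label{eq:h}
|h(z)|\le\frac{C|1-z|^9}{\eta}\exp\min\Big\{0,\frac{V|1-z|^2-\lambda}2+C\sqrt\lambda\Big\}
\qquad(|z|\le1+2\eta).
\end{equation}

We claim that \(|h^{(k)}(z)|\le Cb^k\) for \(|z|=1\) and \(k=0,1,2\). Let \(x=|1-z|\). If \(x<\lambda^{-1/2}\), then \eqref{eq:h} and Cauchy's estimate on \(\Dd(z,\eta)\) bound these derivatives by \(C\lambda^{-9/2}\eta^{-3}\le C\).

Suppose instead that \(x\ge\lambda^{-1/2}\). On \(\Dd(z,x/2)\) we have \(|y|\ge2\), so this disc lies in \(\Omega\) and on it
\[
|\nabla\varphi|\le C\lambda|y'|/|y|^2\le Cb/x^2 .
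\]
Since \(\varphi(z)=0\), we get \(\varphi\le C\) on \(\Dd(z,\rho)\), where \(\rho=x^2/(8b)\le x/4\). The holomorphic function \(Fe^{-\lambda U\circ y}\) has bounded \(L^2\) norm on \(\Dd(z,x/2)\), so its modulus is at most \(C/x\) on \(\Dd(z,x/4)\). Hence \(|F|\le C/x\) on \(\Dd(z,\rho)\). As \(\eta/\rho\le C\lambda^{-1/10}\), it follows that \(|h|\le Cx^8\) on \(\Dd(z,\rho/2)\). Cauchy's estimate gives \(|h^{(k)}(z)|\le Cb^kx^{8-2k}\), which proves the claim.

By Parseval's identity, \(\sum_j(1+j/b)^4|h_j|^2\le C\). The Cauchy--Schwarz inequality then gives \(\sum_j(1+j/b)|h_j|\le C\sqrt b\). Moreover, \eqref{eq:h} implies \(|h_j|\le C\eta^{-1}(1+2\eta)^{-j}\), and so
\[
\sum_{j>J}|h_j|(1+\eta)^j\le C\eta^{-2}e^{-\eta J/2}\le e^{-\lambda}.
\]
Replace \(h\) by \(\{h(z)+\overline{h(\bar z)}\}/2\), which has real coefficients and obeys the same bounds. Truncate it at degree \(J\) and subtract the value of the truncation at \(1\), which is at most \(e^{-\lambda}\) in modulus. Dividing by \(C\sqrt b\) gives \(f\).
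\end{proof}

We next apply this polynomial to a single node. Let \(0<\alpha<\beta\le1\) with \(\gamma=\beta-\alpha\ge s/2\), and put \(\sigma^2=n\alpha(1-\alpha)\). Let \(Q_j\) be the law of the sum of independent \(\Bin(j,\beta)\) and \(\Bin(n-j,\alpha)\) variables. Write \(H^2(P,P')=\sum_k\{\sqrt{P(k)}-\sqrt{P'(k)}\}^2\).

\begin{lemma}\label{lem:priors}
Let \(V=\sigma^2/\gamma^2\) and suppose \(1\le b\le\lambda^{1/5}\). Then \(2J\le n\), and there are distributions \(\pi^+,\pi^-\) on \(\{0,\dots,2J\}\) with means at most \(b\) such that
\[
\pi_0^+-\pi_0^-\ge cb^{-1/2}e^{-b},\qquad
H^2\Big(\sum_j\pi_j^+Q_j,\sum_j\pi_j^-Q_j\Big)\le e^{-\lambda+C\sqrt\lambda}.
\]
\end{lemma}

\begin{proof}
We have \(n\alpha\asymp\sigma^2\asymp V\), \(c\lambda^{13/5}\le V\le\lambda^3\) and \(J=o(V)\), so \(2J\le n\). With \(f\) from Lemma~\ref{lem:poly}, put
\[
\pi_j^\pm=\frac{|f_j|\pm f_j}4+\frac1{4J(2J+1)}+c_0\one\{j=0\}.
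\]
Since \(f(1)=0\), the same \(c_0\ge1/2\) normalizes both. The means are at most \(b/2+1/4\), and \(\pi_0^+-\pi_0^-=f(0)/2\). The two mixtures \(P^\pm\) differ by \(\nu/2\), where \(\nu=\sum_jf_jQ_j\) has generating function
\[
\widehat\nu(w)=\psi(w)^nf(z),\qquad\psi(w)=1+\alpha(w-1),\qquad z=\frac{1+\beta(w-1)}{\psi(w)}.
\]

We first show that, for \(\xi=x+\ii t\) with \(0\le x\le\sqrt\lambda/\sigma\) and \(|t|\le\pi\),
\begin{equation}\label{eq:transform}
|\widehat\nu(e^{-\xi})|\le\exp\{-n\alpha x+\sigma^2x^2-\lambda/2+C\sqrt\lambda\}.
\end{equation}
Note that \(x=O(\tau)\) and \(V\tau^3=b/\kappa\le\sqrt\lambda\). If \(|t|\le K\tau\) for a constant \(K\), Taylor expansion gives \(|z|\le1+C\tau^2\le1+\eta\) and
\[
n\log\psi(e^{-\xi})=-n\alpha\xi+\sigma^2\xi^2/2+O(\sqrt\lambda),\qquad
V|1-z|^2=\sigma^2|\xi|^2+O(\sqrt\lambda).
\]
Lemma~\ref{lem:poly} yields \eqref{eq:transform} in this range, because \(\Rea\xi^2+|\xi|^2=2x^2\). For \(|t|>K\tau\), use
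\[
|1+\beta(e^{-\xi}-1)|\le\psi(e^{-x}),\qquad
|\psi(e^{-\xi})|^2=\psi(e^{-x})^2-2\alpha(1-\alpha)e^{-x}(1-\cos t).
\]
As \(\sum_j|f_j|\le1\) and \(J\le n/2\), these give \(|\widehat\nu(e^{-\xi})|\le\psi(e^{-x})^ne^{-c\sigma^2t^2}\). This proves \eqref{eq:transform} once \(K\) is large enough.

Write an integer \(k\) as \(n\alpha-\omega\sigma\). If \(\omega\le2\sqrt\lambda\), Cauchy's estimate and \eqref{eq:transform} with \(x=\omega_+/(2\sigma)\) give
\begin{equation}\label{eq:nu}
\nu(k)^2\le\exp\{-\omega_+^2/2-\lambda+C\sqrt\lambda\}.
\end{equation}
We claim that on \(\mathcal I=[n\alpha-2\sigma\sqrt\lambda,\ n\alpha+3\gamma J/2]\),
\begin{equation}\label{eq:denominator}
P^+(k)+P^-(k)\ge\exp\{-\omega_+^2/2-C\sqrt\lambda\}.
\end{equation}
For \(k\le n\alpha\), the left side is at least \(Q_0(k)\). By Stirling's formula, \(Q_0(k)\ge c\sigma^{-1}\exp(-\omega^2/2-C\omega^3/\sigma)\), and \(\omega^3/\sigma\le Cb\). For \(k>n\alpha\), couple variables \(X_j\sim Q_j\) by raising one success probability at a time from \(\alpha\) to \(\beta\), so that \(X_{j+1}-X_j\in\{0,1\}\). Then
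\[
\sum_{j\le2J}Q_j(k)\ge\Pp(X_0\le k\le X_{2J})\ge1/3.
\]
Here \(\Pp(X_0\le n\alpha)\to1/2\), while \(X_{2J}\) has mean \(n\alpha+2\gamma J\) and variance \(o(J^2)\). The uniform part of the priors now gives \(P^+(k)+P^-(k)\ge cJ^{-2}\), which proves \eqref{eq:denominator}.

By Bernstein's inequality, \(Q_j(\mathcal I^c)\le e^{-2\lambda(1-o(1))}+e^{-c\lambda^2}\le e^{-\lambda}\) for \(j\le J\). Consequently
\[
H^2(P^+,P^-)\le\sum_{k\in\mathcal I}\frac{\nu(k)^2}{P^+(k)+P^-(k)}+\sum_{k\notin\mathcal I}|\nu(k)|\le e^{-\lambda+C\sqrt\lambda},
\]
by \eqref{eq:nu}, \eqref{eq:denominator}, and the fact that \(\mathcal I\) has length polynomial in \(\lambda\).
\end{proof}

\begin{proposition}\label{prop:lower}
For all \(0\le q<s\), \(R_p(q)\ge cp\{\ell^{-3}+\Psi(a)\}\).
\end{proposition}

\begin{proof}
First, \(R_p\) is nondecreasing. Data at rate \(q'>q\) can be simulated from data at rate \(q\) by replacing each indicator, with probability \((q'-q)/(s-q)\), by an independent Bernoulli\((s)\) variable.

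We use Le Cam's method. Suppose that two priors each give probability \(1-o(1)\) to \(\mathcal G_p\) and induce data laws at total variation distance \(o(1)\). If they place \(N\), with probability \(1-o(1)\), in two intervals a distance \(\Lambda\) apart, then \(R_p\ge\{1/4-o(1)\}\Lambda\).

Both constructions have \(r\) focal nodes and use \(\lambda=\ell+\ell^{2/3}\). The other \(p-r\) nodes are joined by a path in \(G_1\) only, so all of them rewire. Call a pair together with a period a \emph{cell}. Each focal node owns \(n\) cells with a common baseline state. Independently for each focal node, draw \(j\) from \(\pi^+\) under the first prior or \(\pi^-\) under the second, and reverse the states of \(j\) of its cells chosen uniformly. Unspecified cells are nonedges.

By exchangeability, the numbers of cells of each focal node observed away from baseline are sufficient for distinguishing the priors. They are independent, with the mixture laws of Lemma~\ref{lem:priors}. The squared total variation distance is therefore at most \(re^{-\lambda+C\sqrt\lambda}=o(1)\). Also \(p-N\) is binomial with \(r\) trials, so it lies within \(O_{\Pp}(\sqrt p)\) of its mean.

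\emph{Missed links.} By monotonicity we may take \(q=0\). Let \(n=\lfloor\kappa^2\lambda^3s/(1-s)\rfloor\) and \(r=\lfloor p/(2n)\rfloor\). At baseline, link each focal node in both periods to its own set of \(n\) nonfocal nodes. Its cells are these links in period two. Then \(\alpha=1-s\), \(\beta=1\), \(V=n(1-s)/s\) and \(1\le b\le2\). The total number of links is at most \(p+2nr\le2p\). A focal node is unchanged exactly when \(j=0\), so the two means of \(N\) differ by \(r(\pi_0^+-\pi_0^-)\ge cp\ell^{-3}\). Hence \(R_p(q)\ge cp\ell^{-3}\).

\emph{False positives.} If \(a>3\log\ell\), then \(\Psi(a)\le\ell^{-3}\) and the first construction suffices. By monotonicity, the case \(a<1\) follows from \(a=1\). So let \(1\le a\le3\log\ell\), and take \(r=\lfloor p/(8a)\rfloor\). The cells of a focal node are all its pairs with nonfocal nodes in both periods, and they are nonedges at baseline. Then \(n=2(p-r)\), \(\alpha=q\), \(\beta=s\), and
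\[
b=a\,(\lambda/\ell)^{3/2}(1-r/p)^{-1/2}\{1+O(q)\}\in[a,a+1].
\]
Each draw \(j\) is at most \(2J=O(\ell^{5/2})\). By Chebyshev's inequality, the total number of links is at most \(p+2br\le2p\) with probability \(1-o(1)\). When \(j\ge1\), a focal node can be unchanged only if its first chosen cell is accompanied by the same pair in the other period, which has probability \(O(J/p)\). The two means of \(N\) thus differ by at least
\[
crb^{-1/2}e^{-b}-O(J)\ge cp\Psi(a).
\]
This is at least \(cp\ell^{-4}\) and so dominates the fluctuations. Hence \(R_p(q)\ge cp\Psi(a)\).
\end{proof}

In the first construction \(G_1\) is deterministic, so revealing it does not remove the floor. Nor does the floor require giant hubs, since all degrees are \(O(\log^3p)\). It arises from the comparison of neighborhoods, where a single lost link must be detected among many links that are sometimes missed. By contrast, when \(q=0\) and \(s\ge1/2\), the statistic \(\sum_i\prod_{e\ni i}(1-Z_{1e})\) is unbiased for the number of isolated nodes of \(G_1\), with variance at most \(2p\) by \eqref{eq:readtwo}.

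\begin{corollary}\label{cor:main}
Formula \eqref{eq:main} holds uniformly in \(0\le q<s\), with constants depending only on \(s\) and \(B\). In particular, \(R_p(q_p)=o(p)\) if and only if \(q_p=o(\log^3p/p)\). If \(pq_p=o\{\log^3p/(\log\log p)^2\}\), then \(R_p(q_p)\asymp p/\log^3p\).
\end{corollary}

\begin{proof}
Combine Propositions~\ref{prop:upper} and~\ref{prop:lower}. We have \(\Psi(a)\to0\) exactly when \(a\to\infty\), and \(\Psi(a)\le\ell^{-3}\) when \(a\ge3\log\ell\).
\end{proof}

The estimator extrapolates with large weights, which might suggest extreme sensitivity to calibration. To examine this, regard \(s,q\) as working rates. Let \(R_p(q,\delta)\) be the minimax risk when the supremum also ranges over true rates \(s_*,q_*\) with \(|s_*-s|\le\ell^{-3}\) and \(|q_*-q|\le\delta\).

\begin{corollary}\label{cor:calibration}
Uniformly in \(0\le q<s\) and \(\delta\ge0\),
\[
R_p(q,\delta)\asymp R_p(q)+\min(p,p^2\delta).
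\]
\end{corollary}

\begin{proof}
For the upper bound we may assume \(a\ge1\) and \(p\delta\le1\). Use the estimator of Proposition~\ref{prop:upper} at the working rates. Now \(\Ee W_e=\Delta_e+\varepsilon_e\), where
\[
\bar\varepsilon_i=\sum_{e\ni i}|\varepsilon_e|\le C(p\delta+L_i\ell^{-3}).
\]
The bound \eqref{eq:Vi} still holds and \(\Ee\widehat L_i=L_i+O(1+L_i\ell^{-3})\), so \eqref{eq:good} holds as before. On \(\mathcal E\), the measure \(\mu_i\) is nonzero only if \(\widehat V_i\le\ell^3\). In that case \(L_i\le C\ell^3\) and \(\bar\varepsilon_i\le C\). For such a node, the second-moment bound in \eqref{eq:pgf} is multiplied by at most \(e^{4\bar\varepsilon_i}\). The conditional mean of \(\Phi_i'(z)\) is the polynomial
\[
\prod_{e\ni i,\,e\notin\mathcal H}\{z^{\Delta_e}+\varepsilon_e(z-1)\}.
\]
Its coefficients differ from those of \(z^{D_i'}\) by at most \(e^{2\bar\varepsilon_i}-1\) in total absolute value. Lemma~\ref{lem:weights} gives \(\sup_j|\int z^j\,d\mu_i|\le C\), so the additional bias is at most \(C\sum_i\bar\varepsilon_i\le C(p^2\delta+p\ell^{-3})\).

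For the lower bound, \(R_p(q,\delta)\ge R_p(q)\), so by Proposition~\ref{prop:lower} we may assume \(q\le s/2\) and \(p\delta\ge\ell^{-3}\). Let \(\delta_1=\min\{\delta,s/(4p)\}\). Draw \(G_1,G_2\) independently, with independent links of probability \(\delta_1/(s-q)\), and observe them at rates \(s,q\). The data have the same law as two empty graphs observed at rates \(s,q+\delta_1\), for which \(N=0\). The random pair lies in \(\mathcal G_p\) with probability \(1-o(1)\). Its node turnover has mean of order \(p^2\delta_1\) and, by \eqref{eq:readtwo}, variance at most \(p/2\). Le Cam's method gives \(R_p(q,\delta)\ge cp^2\delta_1\).
\end{proof}

Consistency therefore requires \(q\) to be calibrated to within \(o(p^{-1})\), the same scale that \citet{amed2026} find for their edge adjustment. The additional demand made by node turnover falls on the level of \(q\).

\section{Numerical illustration}

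We use the sensitivity \(s=0.95\) and the network size of \(1.5p\) links considered by \citet{amed2026}, and give every node degree three. The network does not change, so \(T=N=0\). Table~\ref{tab:exact} reports the standard deviations from Section~2 and the expected raw count
\[
\Ee\widehat N=p\big[1-\{1-2q(1-q)\}^{p-4}\{1-2s(1-s)\}^3\big].
\]
With \(p=500\) and \(q=0.001\), about \(73\%\) of the nodes appear to have rewired. At \(q=0.005\), the unbiased correction has a standard deviation close to the number of nodes, while that of adjusted edge turnover is about \(5\%\) of the number of links.

\begin{table}[!htbp]
\centering
\small
\caption{Raw and unbiased counts for an unchanged three-regular network}
\label{tab:exact}
\begin{tabular}{rrrrr}
\toprule
\(p\) & \(q\) & \(\Ee\widehat N\) & \(\operatorname{sd}(\widetilde T)\) & \(\operatorname{sd}(\widetilde N)\)\\
\midrule
100 & 0.001 & 38.8 & 5.3 & 11\\
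 & 0.005 & 71.6 & 8.5 & 21\\
 & 0.010 & 89.1 & 11.3 & 37\\[1mm]
500 & 0.001 & 362.6 & 19.1 & 48\\
 & 0.005 & 497.4 & 38.5 & 428\\
 & 0.010 & 500.0 & 54.1 & 7287\\
\bottomrule
\end{tabular}
\begin{flushleft}
\footnotesize
Notes: Entries are rounded values of exact formulas, with \(s=0.95\). No simulation is involved.
\end{flushleft}
\end{table}

One hub does more damage than these false positives. For an unchanged star on \(500\) nodes with \(q=0\), the standard deviation of \(\widetilde T\) is \(7.6\), and that of \(\widetilde N\) exceeds \(8\times10^{11}\). This is why the estimator in Proposition~\ref{prop:upper} adapts to each node's degree. Its guarantee is asymptotic, and its constants have not been tuned for networks of this size.

\section{Conclusion}

We have determined, up to constant factors, how accurately the number of rewired nodes can be estimated from two misclassified snapshots of a sparse network. Missed links impose an error of order \(p/\log^3p\). False positives rule out consistency once \(q\) reaches the scale \(\log^3p/p\), and calibration uncertainty \(\delta\) contributes \(\min(p,p^2\delta)\). The results assume homogeneous and independent errors. The constant \(\kappa\) is characterized by an extremal problem, and we do not have a closed form for it.

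In applications, data that measure the amount of rewiring accurately may say little about how many nodes took part. When \(q\to0\) but \(pq\) is at least of order \(\log^3p\), edge turnover can be estimated consistently over sparse networks and node turnover cannot, even with perfectly known error rates.

\end{document}
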